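# The complexity of bounded clique partitioning in proper interval graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study minimum-cost partitions of a proper interval graph on $n$ nodes into cliques of at most $B$ nodes. Correa and Megow left the complexity of this problem open. For every fixed $B\ge3$ we show that it is NP-hard and, under the Exponential Time Hypothesis, has no $2^{o(\sqrt n)}$-time algorithm. This holds when a clique costs its maximum weight. It also holds when the cost is any fixed non-negative, non-decreasing, concave, piecewise smooth function of the total weight, unless that function is piecewise linear, in which case the problem is polynomial. The lower bound is nearly tight: for fixed $B$ and every value-monotone submodular cost we give an exact algorithm with running time $2^{O(\sqrt{n\log n})}$. For the max-function with $B$ in the input, we obtain time $2^{O(\sqrt n\log n)}$ and W[1]-hardness in the number of distinct weights. We also prove that this last variant is strongly NP-hard on complements of trees.

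*Keywords:* Partition into cliques; Proper interval graphs; Submodular functions; Batch scheduling; Subexponential algorithms

## 1. Introduction

An instance of the problem PCliq$(G,f,B)$ consists of a graph $G=(V,E)$ on $n$ nodes, a cost function $f\colon2^V\to\mathbb R_+$, and an integer $B$. A solution is a partition of $V$ into cliques $K_1,\dots,K_k$ with at most $B$ nodes each, and we want to minimize $\sum_i f(K_i)$. In batch scheduling the nodes are jobs, the edges join compatible jobs, and $B$ is the capacity of the machine. The usual cost there is the max-function $f(S)=\max_{v\in S}w(v)$, and compatibility is often given by intervals [11].

On interval graphs, the costs and the bound are each easy to handle alone. Unit costs admit a polynomial algorithm for every $B$ [7,11]. For $B=\infty$, Gijswijt, Jost, and Queyranne [13] gave a polynomial algorithm for all value-polymatroidal costs. The case $B=2$ is a matching problem. Nonner [17] showed that the max-function together with a constant bound is NP-hard on general interval graphs, and gave a polynomial-time approximation scheme (PTAS) for that case.

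Correa and Megow [9] introduced the value-monotone submodular functions, which include the max-function and the non-decreasing concave functions of total weight. They paid particular attention to *proper* interval graphs, which arise when all intervals have equal length. For these graphs they gave an exact $O(n^{2\tau+1})$-time algorithm, where $\tau$ is the number of node types, and a PTAS for the max-function. They left open whether the problem is polynomial on this class.

They recorded the same gap for complements of trees. With the max-function, this is bounded max-coloring of trees, for which Bampis et al. [4] gave a PTAS. Without the bound, max-coloring of trees is solvable in time $n^{O(\log n)}$, and Araújo, Nisse, and Pérennes [2] proved this optimal under the Exponential Time Hypothesis (ETH). Their lower bound carries over to the bounded problem, but does not give NP-hardness.

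**Our results.** We settle both questions. For proper interval graphs and fixed $B\ge 3$, we also determine the exponent of the running time under ETH, up to a factor $O(\sqrt{\log n})$.

- *Hardness.* For every fixed $B\ge3$, the problem is NP-hard on proper interval graphs, and ETH excludes time $2^{o(\sqrt n)}$. This holds for the max-function, the probabilistic cost function, and chromatic entropy (Theorem 5).
- *Algorithms.* On proper interval graphs, time $2^{O(\sqrt{n\log n})}$ suffices for fixed $B$ and every value-monotone submodular function (Theorem 8). For the max-function, time $2^{O(\sqrt n\log n)}$ suffices for arbitrary $B$ (Theorem 10).
- *A dichotomy.* On proper interval graphs with fixed $B\ge3$, a piecewise smooth weight-defined concave cost is polynomial if it is piecewise linear, and NP-hard otherwise (Corollary 12).
- *Node types.* With $B$ in the input, the exponent $O(\tau)$ of the algorithm in [9] is optimal under ETH (Theorem 6).
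- *Trees.* With $B$ in the input, bounded max-coloring is strongly NP-hard on trees of diameter four (Theorem 13).

The results on proper interval graphs rest on viewing node values as a second coordinate, next to position on the line. The problem then behaves like a planar one: it can simulate planar 3-dimensional matching [10], and it has optimal solutions with small separators. Alimi et al. [1] recently used a grid problem to prove hardness of a different problem, interval multicover, on proper interval families.

**Outline.** Section 2 collects definitions and an exchange property. Sections 3 and 4 contain the lower bounds and the algorithms for proper interval graphs. Section 5 treats complements of trees.

## 2. Cost functions and proper interval graphs

### 2.1. Definitions and examples

Following [9], a non-negative submodular function $f$ with $f(\emptyset)=0$ is *value-monotone* if for all $A,C\subseteq V$ with $f(A)\ge f(C)$ and all $u,v\notin A\cup C$ with $f(u)\ge f(v)$,

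$$f(A+u)+f(C+v)\le f(A+v)+f(C+u),\tag{E1}$$

$$f(A+u)\ge f(C+u).\tag{E2}$$

Property (E1) is also required with $v$ omitted. We access $f$ through an oracle. The max-function is value-monotone [9], and its node types are the distinct weights.

A *weight-defined concave* cost has the form $f(S)=h(\sum_{v\in S}w(v))$, where the weights are positive and $h\colon\mathbb R_+\to\mathbb R_+$ is non-decreasing and concave with $h(0)=0$. These costs are also value-monotone [9]. The probabilistic cost function corresponds to $h(x)=1-e^{-x}$. Modified chromatic entropy corresponds to $h(x)=x-x\ln x$ on $[0,1]$, continued by the constant $1$.

We call $h$ *piecewise smooth* if it has a continuous third derivative outside a finite set. *Piecewise linear* functions have finitely many pieces.

ETH and the sparsification lemma imply that 3-SAT with $N$ clauses has no $2^{o(N)}$-time algorithm [14]. The same holds for 1-in-3-SAT, because the standard reduction [18] has linear size.

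### 2.2. Basic properties

A proper interval graph is the intersection graph of closed intervals none of which properly contains another. We identify nodes with their intervals and number them $1,\dots,n$ so that both endpoints are non-decreasing. If $a<b$ are adjacent, then $\{a,\dots,b\}$ is a clique. The intervals of a clique have a common point.

We also sort the nodes by non-decreasing $f(v)$, breaking ties arbitrarily. The position $y(v)\in\{1,\dots,n\}$ of $v$ in this order is its *rank*. The *key* of a set $S$ is the pair $\kappa(S)=(f(S),\sum_{v\in S}y(v))$. Keys are compared lexicographically.

Let $S,T$ be disjoint sets with $\kappa(S)\ge\kappa(T)$, and let $v\in S$ and $u\in T$ satisfy $y(u)>y(v)$. Exchanging $u$ and $v$ is an *upward swap*. The following refines the exchange argument that [9] uses for complete graphs.

**Proposition 1.** *For a value-monotone submodular function $f$, an upward swap strictly increases $\kappa(S)$, strictly decreases $\kappa(T)$, and does not increase $f(S)+f(T)$.*

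**Proof.** Repeated use of (E2), starting from $f(u)\ge f(v)$, gives $f(X+u)\ge f(X+v)$ whenever $u,v\notin X$. This proves the claims about keys.

Let $A=S-v$ and $C=T-u$. If $f(A)\ge f(C)$, the claim about cost is (E1). Otherwise $f(A+u)\le f(C+u)=f(T)$ by (E2), and $f(C+v)\le f(T)\le f(S)$. □

## 3. Hardness on proper interval graphs

Both reductions in this section use nodes that occupy either one integer *column* or two consecutive columns. Two nodes are adjacent if they share a column. Representing them by $[c-\frac13,c+\frac13]$ and $[c,c+1]$, respectively, shows that the graph is a proper interval graph. The nodes of any clique share a column, so every node lies in at most two maximal cliques.

### 3.1. Partitioning a wall into stacks

Consider a grid of cells, indexed by column and row. A *brick* is a single cell or a *domino* of two horizontally adjacent cells. A *wall* is a finite set of disjoint bricks. A *$B$-stack* is a set of $B$ bricks that share a column and lie in $B$ consecutive rows. We show that it is hard to decide whether a wall can be partitioned into $B$-stacks.

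In 3-dimensional matching, the elements have colors $0,1,2$, and each given triple contains one element of each color. A perfect matching is a set of triples covering every element exactly once. A *drawing* of an instance represents each triple by a grid point. It represents each element by a tree drawn along grid lines, its *net*, whose leaves are the triples containing that element. A drawing is *clean* if:

1. there are no crossings, and different nets meet only at triples;
2. distinct triples are at distance at least $6$;
3. at every triple $(x,y)$, the net of color $0$ leaves towards $(x,y-1)$ and the net of color $2$ leaves towards $(x,y+1)$, while the net of color $1$ leaves horizontally and runs straight for three steps without branching.

The next lemma is a version of the theorem of Dyer and Frieze [10] with a bound on the area. Its first step follows the usual reductions to 3-dimensional matching [10,12].

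**Lemma 2.** *Given a 1-in-3-SAT formula with $N$ clauses, one can construct in polynomial time an equivalent instance of 3-dimensional matching and a clean drawing of it in an $O(N)\times O(N)$ grid.*

**Proof.** For each $\gamma\in\mathbb Z_3$ and each variable with $d$ occurrences, create a ring of $2d$ triples. Consecutive triples share a new element, and these elements alternate between the colors $\gamma+1$ and $\gamma+2$. A perfect matching uses either all odd triples of the ring ("true") or all even ones ("false").

Let $o$ be the $i$th occurrence of the variable, in clause $Q$. Of the triples $2i-1$ and $2i$, the one that is used when the literal is true gets the third element $(Q,\gamma)$. The other gets $(o,\gamma)$. Both elements have color $\gamma$. Finally, add the triple $\{(o,0),(o,1),(o,2)\}$ for every occurrence $o$.

In a perfect matching, the rings for $\gamma=0$ make exactly one literal of each clause true. Conversely, a satisfying assignment, used for all three values of $\gamma$, extends to a perfect matching by means of the added triples.

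The incidence graph has $O(N)$ vertices and maximum degree three. It therefore has an orthogonal drawing, with crossings, in an $O(N)\times O(N)$ grid [5]. We remove the crossings in two steps. Both steps cut the net of an element into two nets, for new elements $e,e'$ of the same color, and insert a gadget that covers exactly one of $e,e'$, with either choice possible. The other triples must then cover exactly one of $e,e'$ exactly once, which is the original constraint.

- *Two strands of the same color.* Cut one strand into $e,e'$. Insert the triples $\{e,p,q\}$ and $\{e',p,q\}$ on opposite sides of the second strand, where $p,q$ are new elements of the other two colors. The second strand now crosses only the nets of $p$ and $q$ here.
- *Two strands of different colors.* Cut them into $e,e'$ and $g,g'$. Take a new element $z$ of the third color, and insert the four triples $\{a,b,z\}$ with $a\in\{e,e'\}$ and $b\in\{g,g'\}$. Exactly one of them is used, so the two choices are independent. There is no crossing if $z$ is drawn at the center and one triple is placed in each quadrant.

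These replacements have constant size, so they fit into disjoint squares after the grid is refined by a constant factor. Around a triple, the three colors appear in one of two cyclic orders. Condition 3 permits both, since color $1$ may leave to the left or to the right. Another constant refinement and a local rerouting at each triple make the drawing clean. □

**Lemma 3.** *Fix $B\ge3$. Given a 1-in-3-SAT formula with $N$ clauses, one can construct in polynomial time a wall in an $O(N)\times O(N)$ grid that can be partitioned into $B$-stacks if and only if the formula is satisfiable.*

**Proof.** First let $B=3$. A *run* is a maximal vertical sequence of occupied cells. A partition into stacks exists if and only if every domino can be assigned to one of its columns, *vacating* its other cell, so that all resulting runs have length divisible by three. Our wall has two kinds of runs.

- A *selector* is a run whose first cell, last cell, and domino cells all lie in rows of one residue modulo $3$. Exactly one of its cells must be vacated, and any one domino cell will do. Indeed, its length is $1$ modulo $3$, and the piece between two successive vacated cells would have length $2$ modulo $3$.
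- A *junction* is a run of three domino cells. Either all or none of them must be vacated.

Take the clean drawing from Lemma 2. Call a grid point of a net *ordinary* unless it is a triple or the neighbor of a triple on that triple's net of color $1$. An ordinary point $(x,y)$ of color $\gamma\in\{0,1,2\}$ occupies the rows $9y+\gamma,\dots,9y+\gamma+3$ of column $x$.

For a vertical net edge between ordinary points, occupy all cells in between. For a horizontal net edge between ordinary points $(x,y)$ and $(x+1,y)$, join their cells into a domino in row $9y+\gamma$ if $x$ is even, and in row $9y+\gamma+3$ if $x$ is odd. These dominoes are disjoint.

Now consider a triple $(x,y)$ whose net of color $1$ leaves to the right. The other case is the mirror image. Choose $\rho\in\{9y,9y+3\}$ such that the cell $(x+2,\rho+1)$ is not yet in a domino. Place dominoes

- in columns $x,x+1$ of the rows $\rho$ and $\rho+2$, and
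- in columns $x+1,x+2$ of the row $\rho+1$.

In column $x$, extend the run of $(x,y-1)$ to row $\rho$ and the run of $(x,y+1)$ to row $\rho+2$. The cell $(x,\rho+1)$ stays empty. All occupied cells that are not in dominoes become single bricks.

Apart from cells filled along vertical net edges, a point $(x,y)$ uses only the rows $9y,\dots,9y+5$. Hence no unintended runs arise. Each triple yields a junction. Each net yields a set of selectors, joined into a tree by *inner* dominoes, and linked to the junction of each of its triples by one *outer* domino.

A net with $s$ selectors must have exactly $s$ vacated cells. Its $s-1$ inner dominoes vacate one each, so exactly one of its outer dominoes is assigned to the junction. Any outer domino can play this role: root the tree at its selector and assign each inner domino to the parent selector. A junction takes all three of its dominoes or none. Thus a valid assignment exists if and only if there is a perfect matching.

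For $B>3$, replace every row whose index is divisible by three by $B-2$ consecutive identical rows. A $3$-stack, with the copies of its bricks, becomes a $B$-stack. Conversely, any $B$ consecutive new rows contain exactly three original rows, and these were consecutive. Deleting the extra copies therefore turns a partition into $B$-stacks into a partition into $3$-stacks. □

### 3.2. From stacks to costs

We regard the bricks of a wall as nodes. Let $r(v)\in\{1,\dots,m\}$ be the row of brick $v$. Since bricks are disjoint, the nodes of a clique lie in distinct rows.

Call a weight-defined concave cost *curved* if, for some $x_0>0$, its function $h$ is three times continuously differentiable near $x_0$ and $h''(x_0)<0$. We may take $x_0$ rational.

**Lemma 4.** *Fix $B\ge3$, and let $f$ be the max-function or a fixed curved cost. Given a wall, one can compute rational weights, with numerators and denominators polynomial in $n$ and $m$, under which every partition into $B$-stacks is cheaper than every solution that is not a partition into $B$-stacks.*

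**Proof.** In both cases we compare $f(K)$ with an additive price $\pi(K)=\sum_{v\in K}\pi(v)$.

For the max-function, put $w(v)=B^2+r(v)$ and $\pi(v)=\frac1B\big(w(v)+\frac{B-1}2\big)$. A clique $K$ of size $B$ has distinct integer weights. Hence $\pi(K)\le f(K)$, with equality exactly for stacks. A smaller nonempty clique satisfies
$$\pi(K)\le\tfrac{B-1}B\big(f(K)+\tfrac{B-1}2\big)<f(K).$$
So every solution costs at least $\pi(V)$, with equality exactly for partitions into stacks.

For a curved cost, put $w(v)=x_0/B+\varepsilon r(v)$ and $c=-h''(x_0)/2>0$. For a clique of size $B$, let
$$D(K)=\sum_{\{u,v\}\subseteq K}(r(u)-r(v))^2=B\sum_{v\in K}r(v)^2-\Big(\sum_{v\in K}r(v)\Big)^2 .$$
All stacks have the same value $D_0$, and all other cliques of size $B$ have $D(K)\ge D_0+1$. Define
$$\pi(v)=\frac{h(x_0)+c\varepsilon^2D_0}{B}+h'(x_0)\varepsilon r(v)-c\varepsilon^2Br(v)^2 .$$
For $|K|=B$ and small $\varepsilon m$, Taylor's theorem gives
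$$f(K)-\pi(K)=c\varepsilon^2\big(D(K)-D_0\big)+O(\varepsilon^3m^3).$$
For $0<b=|K|<B$, monotonicity gives
$$f(K)-\pi(K)\ge \Big(h\big(\tfrac bBx_0\big)-\tfrac bBh(x_0)\Big)-O(\varepsilon m).$$
The bracket is a positive constant, since otherwise concavity would force $h$ to be linear on $[0,x_0]$.

Take $\varepsilon=\varepsilon_0/(nm^3)$ for a sufficiently small rational constant $\varepsilon_0>0$. Then partitions into stacks cost less than $\pi(V)+c\varepsilon^2/4$, and all other solutions cost more than $\pi(V)+3c\varepsilon^2/4$. □

**Theorem 5.** *Fix $B\ge3$, and let $f$ be the max-function or a fixed curved cost. Finding an optimal solution of PCliq$(G,f,B)$ is strongly NP-hard on proper interval graphs, even if every node lies in at most two maximal cliques. Unless ETH fails, it cannot be done in time $2^{o(\sqrt n)}$.*

**Proof.** Combine Lemmas 3 and 4. The instance has $n=O(N^2)$ nodes. An optimal solution consists of stacks if and only if the formula is satisfiable. □

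In particular, the PTAS of [9] cannot be made fully polynomial unless P = NP.

The probabilistic and entropy costs are curved, and their usual input formats cause no difficulty. The gap in Lemma 4 is inverse polynomial, so the probabilities $e^{-w(v)}$ can be rounded to rationals. For entropy, take $x_0=1/2$. Normalizing the weights to sum to one then changes the objective only by an increasing affine map.

### 3.3. The number of node types

The next reduction uses counters that can only increase, an idea taken from Bodlaender et al. [6].

**Theorem 6.** *With $B$ in the input, PCliq$(G,\max,B)$ on proper interval graphs is W[1]-hard when parameterized by the number $\tau$ of distinct weights. Unless ETH fails, it has no $g(\tau)\,n^{o(\tau)}$-time algorithm for any computable $g$.*

**Proof.** Deciding whether a graph on $\{1,\dots,N\}$ has an independent set of size $q$ is W[1]-hard, and ETH excludes time $g(q)N^{o(q)}$ [8]. For $q\ge2$ we give a polynomial reduction with $\tau=q+1$.

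It passes through the following *counter problem*. We are given an integer $M$ and requests $(j_t,x_t)$ for $t=1,\dots,T$, where $1\le j_t\le q+1$ and $|x_t|\le M$. We seek non-decreasing sequences $Z_1(t),\dots,Z_q(t)$ in $\{0,\dots,M\}$ such that
$$Z_{j_t}(t)-Z_{j_t-1}(t)\ne x_t\quad\text{for all }t,\qquad\text{where } Z_0=Z_{q+1}=0 .$$

*From independent sets to counters.* A *test* is a set $\{(i,u),(i',u')\}$ with $1\le i<i'\le q$ and with $u,u'$ equal or adjacent. List all tests, repeat the list $q^2N+1$ times, and call the result $E_1,\dots,E_S$. Put $C=qS+3$ and $M=C(qN+1)$.

*Condition $s$* requires that $Z_q\not\equiv qs+2\pmod C$, and that for every $j\le q$ there is a $d_j\in\{1,\dots,N\}$ with
$$Z_j-Z_{j-1}=Cd_j+s+\mathbf 1[(j,d_j)\in E_s].\tag{1}$$
Each part restricts a single difference of neighboring counters. Condition $s$ is therefore a conjunction of at most $(q+1)(2M+1)$ requests. In phase $s=1,\dots,S$, issue this whole list of requests $qM+1$ times.

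If $d_1,\dots,d_q$ form an independent set, define the counters throughout phase $s$ by (1). They are non-decreasing, are at most $M$, and satisfy all requests.

Conversely, in any solution the vector of counters changes at most $qM$ times. In each phase $s$ it is therefore constant during one complete list, and there it satisfies condition $s$. At that moment $\lfloor Z_j/C\rfloor=d_1+\dots+d_j$. These $q$ sums are non-decreasing in $s$ and are at most $qN$, so the vector $(d_1,\dots,d_q)$ changes at most $q^2N$ times. It is thus constant during one complete list of tests. The condition on $Z_q$ says that no test is contained in $\{(j,d_j):j\le q\}$. Hence the $d_j$ are distinct and independent.

*From counters to cliques.* Put $B=2M+1$. All congruences below are modulo $B$. We use columns $0,\dots,T$ and classes $j=1,\dots,q+1$, where class $j$ has weight $q+2-j$. For $1\le t\le T$ and each $j$, create $B-1$ nodes of class $j$ that occupy the columns $t-1$ and $t$, but only $B-2$ such nodes if $j=j_t$.

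Let $\ell_j(t)$ count the nodes of class $j$ that occupy only columns before $t$. Let $N_j$ count all nodes of classes at most $j$. Working from left to right, add fewer than $B$ single-column nodes per class and column so that
$$\ell_{j_t}(t)\equiv1-x_t\quad(1\le t\le T),\qquad N_1\equiv\dots\equiv N_q\equiv-M,\qquad N_{q+1}\equiv0 .$$
Column $t-1$ is used for the $t$th congruence on the left, and column $T$ for the totals.

Assign each node to one of its columns, and let $c_j(t)$ count the nodes of class $j$ assigned to columns before $t$. For $1\le t\le T$, the difference $c_j(t)-\ell_j(t)$ is the number of class-$j$ nodes shared by $t-1$ and $t$ that are assigned to $t-1$. So the residues of the $c_j(t)$ can be chosen independently, subject only to $c_{j_t}(t)\not\equiv-x_t$.

Let $n_j(t)$ count the nodes of classes at most $j$ assigned to column $t$. The cost of a clique is the number of indices $j$ for which it contains a node of class at most $j$. Hence column $t$ costs at least $\sum_j\lceil n_j(t)/B\rceil$, and grouping its nodes in order of decreasing weight attains this bound. For $1\le j\le q+1$, define
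$$Z_j(t)=\sum_{t'<t}\big(B\lceil n_j(t')/B\rceil-n_j(t')\big).$$
These sequences are non-decreasing and satisfy $Z_j(t)-Z_{j-1}(t)\equiv-c_j(t)$. The best total cost for the assignment is $\sum_j(N_j+Z_j(T+1))/B$.

This cost is at least $\sum_j\lceil N_j/B\rceil$. Equality holds exactly when $Z_j(T+1)=M$ for $j\le q$ and $Z_{q+1}(T+1)=0$. In that case the $Z_j$ solve the counter problem.

Conversely, extend a solution of the counter problem by $Z_j(0)=0$ and $Z_j(T+1)=M$ for $1\le j\le q$. Choose $c_j(t)\equiv Z_{j-1}(t)-Z_j(t)$. This is allowed, because distinct integers in $[-M,M]$ are incongruent. Then $B\lceil n_j(t)/B\rceil-n_j(t)$ and $Z_j(t+1)-Z_j(t)$ are congruent and both lie in $[0,B)$. They are therefore equal, and the bound is attained. □

## 4. Exact algorithms for proper interval graphs

### 4.1. Value-monotone submodular functions

We split $V$ into *blocks* $V_1,V_2,\dots$ as follows. Let $p_i$ be the smallest right endpoint among the remaining nodes, and let $V_i$ consist of the remaining nodes that contain $p_i$. Each block is a clique. Nodes of later blocks start after $p_i$. Since the representation is proper, nodes of $V_i$ end before $p_{i+1}$. Every clique therefore lies in two consecutive blocks. Blocks with indices out of range are empty.

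The *profile* of a partition of $V$ into arbitrary sets is the list of their keys in non-increasing order. By Proposition 1, an upward swap increases the profile lexicographically and does not increase the cost. We call an optimal solution *canonical* if its profile is lexicographically largest among optimal solutions.

Given a threshold $\theta$, a node $v$ is *heavy* if $y(v)>\theta$, and *light* otherwise. A set is *mixed* if it contains nodes of both kinds. The next lemma bounds the number of mixed cliques locally, however large the blocks are.

**Lemma 7.** *Let $f$ be value-monotone submodular. For every $\theta$ and $i$, a canonical solution has at most $B^8$ mixed cliques contained in $V_i\cup V_{i+1}$.*

**Proof.** Suppose there are more. We find a nonempty sequence of upward swaps that ends in a partition into cliques. Swaps preserve sizes, so this contradicts canonicity. The intermediate sets need not be cliques.

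Put $L=V_i$ and $R=V_{i+1}$. Classify the mixed cliques by their numbers of heavy and of light nodes in $L$ and in $R$. There are at most $B^4$ classes, so some class has more than $B^4$ members. Say each member has $a$ nodes in $L$ and $c$ nodes in $R$, and put $b=a+c$. If $a=0$ or $c=0$, any two members admit an upward swap inside one block, and we are done.

Otherwise each member $K$ has a common point $t(K)$ between $p_i$ and $p_{i+1}$. By the Erdős–Szekeres theorem, there are members $K_1,\dots,K_{B^2}$ whose keys are non-increasing and whose points $t(K_j)$ are monotone. If the points are non-decreasing, then for $j<j'$:

> $(\ast)$ every node of $K_{j'}\cap L$ contains $t(K_j)$, and every node of $K_j\cap R$ contains $t(K_{j'})$.

This holds because nodes of $L$ contain $p_i$ and nodes of $R$ contain $p_{i+1}$. If the points are non-increasing, $(\ast)$ holds after exchanging the names $L,R$ and $a,c$. There are three cases.

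*Case 1: the members have light nodes in $R$ and heavy nodes in $L$.* Swap a light node of $K_1\cap R$ with a heavy node of $K_2\cap L$. Both sets remain cliques by $(\ast)$, and we are done.

*Case 2: the members have no light node in $R$.* Then each has a light node in $L$. Let $\mathcal F$ consist of the last $b$ cliques of the sequence. Together they have at most $b(b-2)$ heavy nodes in $L$. For each such node, choose a separate clique among the first $B^2-b$, and swap the node with a light node of that clique in $L$. These swaps are upward, since each earlier clique is used once and the keys in $\mathcal F$ only decrease. The earlier cliques remain cliques by $(\ast)$.

*Case 3: the members have no heavy node in $L$.* Then each has a heavy node in $R$. Let $\mathcal F$ consist of the first $b$ cliques. Swap each of their at most $b(b-2)$ light nodes in $R$ with a heavy node in $R$ of a separate later clique. These swaps are upward, since the keys in $\mathcal F$ only increase. The later cliques remain cliques by $(\ast)$.

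In Cases 2 and 3, each of the $b$ sets in $\mathcal F$ now consists of $a$ light nodes of $L$ and $c$ heavy nodes of $R$. Perform upward swaps within $\mathcal F$ as long as possible. At least one is possible, and the process stops because the profile increases. At the end, the sets are consecutive groups of $b$ nodes in the rank order of $\bigcup\mathcal F$. There are exactly $bc$ heavy nodes among them, so no group is mixed. Each group thus lies in $R$ or in $L$, and is a clique. □

Lemma 7 allows a sweep by rank through a strip of few blocks. We obtain such strips by the shifting idea of Baker [3].

**Algorithm 1: Exact partitioning of a proper interval graph**

1. Put $d=\lceil\sqrt{n/\log n}\,\rceil$. Choose $\rho$ such that the blocks $V_i$ with $i\equiv\rho\pmod d$ contain at most $n/d$ nodes in total.
2. For each subset $Y$ of these nodes, split $V$ into the pieces
$$P_i=(V_i\setminus Y)\cup V_{i+1}\cup\dots\cup V_{i+d-1}\cup(V_{i+d}\cap Y),\qquad i\equiv\rho \pmod d.$$
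3. For each piece $P$, build a state graph. Its states are the sets $\{v\in P:y(v)>\theta\}\cup X$ with $0\le\theta\le n$, $X\subseteq P$, and $|X|\le dB^9$. There is an arc from $U$ to $U'\supsetneq U$, of length $f(U'\setminus U)$, if $U'\setminus U$ is a clique of size at most $B$. Compute a shortest path from $\emptyset$ to $P$.
4. Return the cliques on these paths for the cheapest choice of $Y$.

**Theorem 8.** *For proper interval graphs and value-monotone submodular functions, Algorithm 1 solves PCliq$(G,f,B)$ optimally in time $2^{O(B^9\sqrt{n\log n})}$.*

**Proof.** Every choice of paths describes a feasible solution. Fix a canonical solution. Let $Y$ consist of those nodes of the selected blocks whose clique meets the preceding block. Then every clique lies in one piece $P_i$, and in $V_j\cup V_{j+1}$ for some $i\le j<i+d$.

Order the cliques of a piece $P$ by decreasing maximum rank. Let $U$ be the union of an initial segment, and let $\theta$ be the largest rank in $P\setminus U$, or $0$ if $U=P$. Then $U$ contains all heavy nodes of $P$. Every clique of the segment contains a heavy node, so the light nodes of $U$ lie in mixed cliques. By Lemma 7 there are at most $dB^9$ such nodes. Hence $U$ is a state, and the canonical solution is represented by paths.

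The running time is $2^{n/d}\,n^{O(dB^9)}$, which gives the stated bound. □

### 4.2. The max-function with an arbitrary bound

For the max-function we can remove the dependence on $B$. We apply planar separators to a subdivision defined by an unknown optimal solution, as Marx and Pilipczuk [16] do with Voronoi diagrams.

A *bar* is a triple $(a,b,\eta)$, where $\{a,\dots,b\}$ is a clique and $\eta$ is a rank. Its cost is the weight of the node of rank $\eta$. A node $v$ *fits* the bar if $a\le v\le b$ and $y(v)\le\eta$.

**Lemma 9.** *For every solution with $k$ cliques there are a solution $K_1,\dots,K_k$ and bars $(\min K_i,\max K_i,\eta_i)$ with $\eta_1<\dots<\eta_k$ such that the bars have the same total cost as the given solution, and the lowest bar that a node fits is the bar of its own clique.*

**Proof.** Let $\eta_1<\dots<\eta_k$ be the maximum ranks of the given cliques. Consider all solutions $K_1,\dots,K_k$ in which every rank in $K_i$ is at most $\eta_i$. Choose one that lexicographically minimizes $(\max K_i-\min K_i)_{i=1}^k$.

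Suppose that $v\in K_j$ fits the bar of $K_i$, where $i<j$. With $a=\min K_i$ and $b=\max K_i$, we have $a<v<b$. If $\min K_j<a$, then $K_j+a$ is a clique. If $\max K_j>b$, then $K_j+b$ is a clique. Otherwise $K_j+a\subseteq\{a,\dots,b\}$ is a clique. In each case we can exchange $v$ with $a$ or with $b$. This decreases $\max K_i-\min K_i$ and leaves $K_1,\dots,K_{i-1}$ unchanged, a contradiction. □

**Theorem 10.** *Consider PCliq$(G,\max,B)$ on proper interval graphs, with $B$ in the input. Given $k$, one can compute in time $n^{O(\sqrt k)}$ a solution that costs no more than any solution with at most $k$ cliques. In particular, the problem can be solved optimally in time $2^{O(\sqrt n\log n)}$.*

**Proof.** Draw node $v$ at the point $(v,y(v))$. The *quadrant* of a point $(\alpha,\beta)$ is the set $\{v:v<\alpha,\ y(v)<\beta\}$.

For a parameter $s$, a state consists of a set $U$ that is a symmetric difference of at most $s$ quadrants, together with at most $s$ *open* bars, each with a load of at most $\min\{B,n\}$. There are $n^{O(s)}$ states. A transition does one of the following:

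- it opens a bar with load zero and pays its cost;
- it closes a bar;
- it enlarges $U$ by nodes that all fit one open bar, and adds their number to that bar's load.

Consider paths that start with $U=\emptyset$ and no open bar, and end with $U=V$. Each gives a solution whose cost is at most the length of the path. We compute a shortest such path, and return singletons if there is none. It remains to show that, for a suitable $s=O(\sqrt k)$, the solution of Lemma 9 gives a path that pays for each of its bars once.

Draw the bar $(a,b,\eta)$ as the segment $[a-\frac12,b+\frac12]$ at height $\eta+\frac12$. Add a floor at height $\frac12$ and a dummy bar at height $n+\frac32$, both over $[\frac12,n+\frac12]$. Insert the bars from lowest to highest. The upper envelope of the floor and the earlier bars is a step function. Split the region between the new bar and this envelope into rectangles, one for each step under the bar.

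If a bar produces $r$ rectangles, it replaces $r$ steps by at most three. Hence there are at most $3(k+1)$ rectangles in total, and they tile the bounding box. By Lemma 9, the rectangles of the $i$th bar contain exactly the nodes of $K_i$. Those of the dummy bar contain no nodes.

Join each rectangle to its four corner points. This gives a planar graph with $O(k)$ vertices and maximum degree four. By the separator theorem [15], removing $O(\sqrt m)$ vertices splits an $m$-vertex planar graph into two non-adjacent parts of at most $2m/3$ vertices each. Order the two parts recursively, one after the other, and put the separator last. Every prefix of this order has $O(\sum_j\sqrt{(2/3)^jk})=O(\sqrt k)$ outgoing edges. So in the induced order of the rectangles, every prefix has $O(\sqrt k)$ *boundary corners*, that is, points that are corners both of a rectangle in the prefix and of a rectangle outside it.

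The node set of a rectangle is the symmetric difference of the quadrants of its corners. Every point other than the four corners of the box is a corner of an even number of rectangles. Consequently the node set of a prefix is a symmetric difference of quadrants of boundary corners and box corners.

Consecutive rectangles of a bar share a corner on that bar. A bar with rectangles both inside and outside the prefix therefore contains a boundary corner. The bars have distinct heights, so there are $O(\sqrt k)$ such bars.

Now add the rectangles in this order, opening each real bar before its first rectangle and closing it after its last. This is the required path. □

### 4.3. Piecewise linear costs

**Proposition 11.** *If a weight-defined concave cost $f$ is given by a function $h$ with $p$ linear pieces, then PCliq$(G,f,B)$ on proper interval graphs can be solved with $n^{O(p)}$ arithmetic operations, for arbitrary weights and arbitrary $B$.*

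**Proof.** Write $h(x)=\min_{i\le p}(\alpha_i+\beta_ix)$ for $x>0$. It is equivalent to let each clique $K$ choose a label $i$ and pay $\alpha_i+\beta_i\sum_{v\in K}w(v)$.

Order the cliques of one label by their common points. If $u<v$ and $u$ lies in a later clique than $v$, then both nodes contain both points, and exchanging them does not change the cost. So we may assume that the cliques of each label are consecutive among the nodes with that label.

Scan the nodes in order. For each label, record the first node and the size of its latest clique. The next node $v$ may start a new clique with label $i$, at cost $\alpha_i+\beta_iw(v)$. It may instead join the latest clique with label $i$, at cost $\beta_iw(v)$, if that clique is not full and its first node is adjacent to $v$. This dynamic program has $n^{O(p)}$ states. □

A piecewise smooth concave function is either piecewise linear or curved. Theorems 5 and 8 and Proposition 11 thus give the following classification.

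**Corollary 12.** *Fix $B\ge3$ and a weight-defined concave cost $f$ with piecewise smooth $h$, and consider PCliq$(G,f,B)$ on proper interval graphs. If $h$ is piecewise linear, the problem is polynomial. Otherwise it is strongly NP-hard, solvable in time $2^{O(\sqrt{n\log n})}$, and not solvable in time $2^{o(\sqrt n)}$ unless ETH fails.*

## 5. Complements of trees

In this section we use the language of coloring. The nodes of a tree must be partitioned into independent sets of size at most $B$, and each set costs its maximum weight.

**Theorem 13.** *With $B$ in the input, PCliq$(G,\max,B)$ is strongly NP-hard when $G$ is the complement of a tree of diameter four.*

**Proof.** We reduce from the strongly NP-hard problem 3-Partition [12]. We are given integers $a_1,\dots,a_{3m}$ with sum $mS$ and $S/4<a_i<S/2$, and must split them into $m$ groups of sum $S$. We assume $m\ge2$ and, after scaling, that $S$ and all $a_i$ are multiples of $3m$. Put $B=mS+3$.

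The nodes belong to classes $0,\dots,m$, and class $j$ has weight $m+1-j$. The root has class $0$, and its children $z_1,\dots,z_{3m}$ have class $m$. Each $z_i$ has $a_i$ leaves of every class $1,\dots,m$. In addition, $z_1$ has $B-S-1$ leaves of class $0$.

At least $B-S+j(B-3)>jB$ nodes have class at most $j$, so these nodes need at least $j+1$ colors. The cost of a coloring is the sum, over $j$, of the number of colors used on the classes at most $j$. It is therefore at least $\sum_{j=0}^m(j+1)$. We show that this bound is attained if and only if the 3-Partition instance is solvable.

Suppose there is a solution with groups $1,\dots,m$. Give class $0$ the color $0$. If $a_i$ is in group $j$, give $z_i$ the color $j$ and give its leaves of class $j$ the color $j-1$. Every other leaf gets the color of its class. This coloring is proper. Color $0$ has $B$ nodes, and every other color has at most $3+(m-1)S+S=B$. Color $j$ costs at most $m+1-j$, so the bound is attained.

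Conversely, suppose the bound is attained. Then the colors can be numbered $0,\dots,m$ so that nodes of class $j$ have colors at most $j$. The root has color $0$, so every $z_i$ has a color in $\{1,\dots,m\}$.

If $z_i$ has color $j$, then its $a_i$ leaves of class $j$ have colors below $j$. These colors have total capacity $jB$, and they already contain the $jB-S-3(j-1)$ nodes of the classes below $j$. Hence
$$\sum_{i:\ z_i\text{ has color }j}a_i\le S+3(j-1)<S+3m .$$
By divisibility, each of these $m$ sums is at most $S$. They add up to $mS$, so each equals $S$. □

## 6. Conclusion

A bound of three on the clique size already makes clique partitioning hard on proper interval graphs, for the max-function and for every curved concave cost. At the same time, the exchange properties of value-monotone functions give a subexponential algorithm for every fixed bound, and under ETH its exponent is optimal up to a factor $O(\sqrt{\log n})$.

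Three questions remain. Can this factor be removed? Does Theorem 10 extend to all value-monotone submodular functions when $B$ is part of the input? And what is the complexity of bounded max-coloring of trees for fixed $B$?
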